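# Mirror Descent for Robust Constrained Markov Decision Processes: Counterexamples and Short Proofs of Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust constrained Markov decision processes ask for policies that respect long-term constraints under every transition kernel in an uncertainty set. The main theorem of Bossens and Nitanda (2025) states that a primal-dual mirror descent algorithm attains four $O(\epsilon)$ guarantees from $\tilde O(\epsilon^{-3})$ samples. We show that this theorem is false as stated: three of its four conclusions fail on a three-state instance that meets all its assumptions. We then give short proofs of two corrected versions, which change the algorithm and use $\tilde O(\epsilon^{-2})$ samples. The first keeps mirror descent and a worst-case adversary, and recovers the regret and constraint-cost bounds. The second recovers all four conclusions, but needs a global search over policies.

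## 1 Introduction

A reinforcement learning agent may have to obey constraints in an environment that differs from its simulator. Constrained Markov decision processes (CMDPs; Altman, 1999) model the constraints, and robust MDPs (RMDPs; Iyengar, 2005; Nilim and El Ghaoui, 2005) model the mismatch. Robust constrained MDPs (RCMDPs) combine the two.

Bossens and Nitanda (2025), abbreviated BN, extend the policy mirror descent primal-dual method (PMD-PD; Liu et al., 2021) to RCMDPs. After each policy update, transition mirror ascent (TMA) moves to a worst-case kernel. Their Theorem 2 asserts that the $\tilde O(\epsilon^{-3})$ sample complexity of PMD-PD survives this change.

We ask whether that theorem has a simple proof. **As stated it is false, so we do not prove it at full strength.** This paper contributes the following instead.

- **Counterexamples:** parts (a), (c) and (d) fail for BN's algorithm, even with exact oracles (Theorem 1). Parts (c) and (d) also fail for an $(s,a)$-rectangular set, whatever the policy step size (Theorem 2).
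- **A mirror descent repair:** if the policy and the kernel are brought to a saddle point before each dual step, parts (a) and (b) follow from one drift inequality (Theorem 3).
- **All four conclusions:** a global policy step, taken after the kernel is chosen, gives (a)–(d) at every iteration (Theorem 4). This is a bound on samples only.

The proofs use none of BN's lemmas. They need no regularised value functions, occupancy measures, mismatch coefficients or strong duality.

## 2 Related work

### 2.1 Robust constrained objectives

Ma et al. (2025) show that RCMDPs can have a duality gap. The closest negative work is Kitamura et al. (2026), who refute earlier guarantees for projected subgradient descent in RMDPs. They also prove that RCMDP feasibility is NP-hard for finite $(s,a)$-rectangular uncertainty sets. Our counterexamples concern a different algorithm. The first uses the familiar non-convergence of constant-step learning in matching pennies (see Bailey and Piliouras, 2018).

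### 2.2 Adversarial transition kernels

Value iteration for rectangular RMDPs (Wiesemann et al., 2013) descends from Shapley (1953). We solve its one-step games by exponential weights against best responses, following Freund and Schapire (1999). Grand-Clément and Kroer (2021) previously combined first-order updates with robust value iteration.

### 2.3 Policy optimisation algorithms

The closest precedent for Theorem 3 is Vaswani et al. (2022), who estimate a CMDP once and solve an unconstrained MDP at each dual step. We replace that MDP by an RMDP and bound the multipliers by the standard Slater argument (Nedić and Ozdaglar, 2009). Under other access models, $\tilde O(\epsilon^{-2})$ sample bounds for RCMDPs appear in Ghosh (2024), with a policy optimisation oracle, and in Ganguly and Ghosh (2025), against a restricted comparator class. Theorem 4 is a standard uniform convergence argument that likewise relies on such an oracle.

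## 3 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets of sizes $S$ and $A\ge2$. Let $\rho$ be the starting distribution, $\gamma\in[0,1)$ the discount, $H=1/(1-\gamma)$, $\Pi=\Delta(\mathcal A)^{\mathcal S}$, and $\mathcal P$ the uncertainty set. For costs $c_0,\dots,c_m$, define
$$
V^j_{\pi,p}=\mathbb E\Big[\sum_{l\ge0}\gamma^lc_j(s_l,a_l)\,\Big|\,s_0\sim\rho,\pi,p\Big],\qquad V_{\pi,p}=V^0_{\pi,p}.
$$
The Lagrangian and the robust objective are
$$
\mathbf V_{\pi,p}(\lambda)=V_{\pi,p}+\sum_{j=1}^m\lambda_jV^j_{\pi,p},\qquad
\Phi(\pi)=\sup_{p\in\mathcal P}\ \sup_{\lambda\in[0,B]^m}\mathbf V_{\pi,p}(\lambda).
$$
Write $F_\lambda=1+\|\lambda\|_1$. As in BN, $O(\cdot)$ hides constants that depend on the instance. BN make five assumptions.

1. **Bounded costs:** $|c_j|\le1$ for all $j$.
2. **Bounded dual range:** $B<\infty$.
3. **Exploration:** $\rho$ has full support.
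4. **Slater's condition:** some $\bar\pi$ and $\zeta>0$ satisfy $V^j_{\bar\pi,p}\le-\zeta$ for all $j\in[m]$ and $p\in\mathcal P$.
5. **Convex rectangular uncertainty:** $\mathcal P=\prod_s\mathcal P_s$ with each $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$ convex. This covers both $s$-rectangular and $(s,a)$-rectangular sets.

We take $\mathcal P$ closed, which affects neither $\Phi$ nor Slater's condition.

Call $\pi$ *robustly feasible* if $V^j_{\pi,p}\le0$ for all $j\in[m]$ and $p\in\mathcal P$. BN's proof treats the minimiser $\pi^*$ of $\Phi$ as robustly feasible. For finite $B$ this is not automatic, so we state it wherever we use it. It holds in both counterexamples.

## 4 Robust Sample-based PMD-PD

We first review BN's Algorithm 3 with the parameters of their theorem, which include $K=\Theta(1/\epsilon)$ and $\alpha=2\gamma^2mH^3$.

Let $\hat V^j_k$ be the rollout estimate of $V^j_{\pi_k,p_k}$. The algorithm starts from the uniform policy $\pi_0$, the nominal kernel $p_0$, and $\lambda_{0,j}=\max\{0,-\hat V^j_0\}$. Iteration $k$ has three steps.

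1. Put $\tilde\lambda_{k,j}=\lambda_{k,j}+\hat V^j_k$ and $\tilde c_k=c_0+\sum_j\tilde\lambda_{k,j}c_j$. Starting at $\pi_k^0=\pi_k$, repeat
$$\pi_k^{t+1}(a|s)\propto\pi_k(a|s)\exp\big(-\hat q_k^t(s,a)/\alpha\big),$$
and call the last policy $\pi_{k+1}$. Here $\hat q^t_k(s,a)$ averages discounted sums of $\tilde c_k$ over rollouts of fixed length under $(\pi_k^t,p_k)$. Each state after the first is also charged $\alpha D_{\rm KL}(\pi_k^t\|\pi_k)$.
2. Use TMA to find a near-maximiser $p_{k+1}$ of $\mathbf V_{\pi_{k+1},p}(\lambda_k)$.
3. Put $\lambda_{k+1,j}=\max\{-\hat V^j_{k+1},\ \lambda_{k,j}+\hat V^j_{k+1}\}$.

**Claim (BN, Theorem 2).** *Under Assumptions 1–5, with $\tilde O(\epsilon^{-3})$ queries:*

- *(a)* $\frac1K\sum_{k=1}^K(V_{\pi_k,p_k}-V_{\pi^*,p_k})\le O(\epsilon)$;
- *(b)* $\max_{j\in[m]}\frac1K\sum_{k=1}^KV^j_{\pi_k,p_k}\le O(\epsilon)$;
- *(c), (d)* $\frac1K\sum_{k=1}^K\Phi(\pi_k)-\Phi(\pi^*)\le O(\epsilon)$, *with oracle-based and sample-based TMA respectively.*

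Parts (c) and (d) also require $\mathcal P$ to lie in a rectangular $\ell_q$ ball around $p_0$. The $\ell_1$ ball of radius 2 always qualifies.

Call a run *$\nu$-accurate* if every estimate is within $\nu$ of its target and every TMA call is $\nu$-optimal. BN's sample sizes and TMA tolerance are chosen to make the run $O(\epsilon)$-accurate with high probability, and their proof works on this event. Our lower bounds hold for **every** such run.

### 4.1 A three-state template

Take $\gamma=1/2$ and $m=1$, so that $\alpha=4$. The states are $o,s_+,s_-$, the actions are $\pm1$, and $\rho$ is uniform. State $o$ moves to $s_+$ or $s_-$, and both of these are absorbing. All costs depend only on the state, with
$$c_0(o)=0,\qquad c_0(s_\pm)=\pm1.$$

At $s_\pm$ the two actions receive identical estimates. The policy there stays uniform, so all KL charges vanish. Only $z_k=\log\big(\pi_k(+1|o)/\pi_k(-1|o)\big)$ changes:
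$$
z_0=0,\qquad z_{k+1}=z_k-\frac{\hat q_k(+1)-\hat q_k(-1)}{\alpha}.\tag{1}
$$
Here $\hat q_k(a)$ is the last inner estimate at $o$. Since $\sum_{l\ge1}\gamma^l=1$, its target is $\tilde c_k(o)+\mathbb E_{s'\sim p_k(\cdot|o,a)}\tilde c_k(s')$.

### 4.2 Cycling of the policy

**Theorem 1 (Failure of (a), (c) and (d)).** *There is an instance satisfying Assumptions 1–5 with the following property, for every $B$. Put $n=\min\{K,\lfloor1/(208\nu)\rfloor\}$, with $n=K$ if $\nu=0$. In every $\nu$-accurate run, the left sides of (a), (c) and (d) are at least $n/(51K)-\nu$.*

For $K=\Theta(1/\epsilon)$ and $\nu=O(\epsilon)$, this bound stays above a positive constant as $\epsilon\to0$.

*Proof.* In the template, let $c_1\equiv-1/2$ and
$$p_\xi(s_+|o,a)=\frac{1+a\xi}2,\qquad \xi\in[-1,1],\qquad \xi_0=-\tfrac12.$$
This set is convex and $s$-rectangular. Every policy has $V^1=-1$, so Slater's condition holds. The multipliers stay in $[0,1]$ and only add a constant to the costs.

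With $x=\pi(+1|o)-\pi(-1|o)=\tanh(z/2)$, we have
$$V_{\pi,p_\xi}=x\xi/3,\qquad \Phi(\pi)=|x|/3.$$
Thus $\pi^*$ has $x=0$, and $V_{\pi^*,p}=\Phi(\pi^*)=0$ for all $p$. Accuracy and (1) give
$$
|z_{k+1}-z_k+\xi_k/2|\le\nu/2\quad(k\ge0),\qquad x_k\xi_k\ge|x_k|-3\nu\quad(k\ge1).\tag{2}
$$

Let $\sigma_k=(-1)^{k+1}$. We show by induction that $|z_k-\sigma_k/4|\le26k\nu$ for $1\le k\le n$. The case $k=1$ follows from $\xi_0=-1/2$.

Suppose the bound holds at $k$. Since $26k\nu\le1/8$, we have $\sigma_kz_k\ge1/8$, and hence $\sigma_kx_k\ge\tanh(1/16)>1/17$. The second inequality in (2) gives $|\xi_k-\sigma_k|\le51\nu$. The first then gives $|z_{k+1}-z_k+\sigma_k/2|\le26\nu$, which completes the induction.

Therefore $\Phi(\pi_k)\ge1/51$ for $1\le k\le n$, and $\Phi(\pi_k)\ge0$ for all $k$. This proves the bound for (c) and (d). The bound for (a) follows because (2) gives $V_{\pi_k,p_k}\ge\Phi(\pi_k)-\nu$. ∎

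With exact oracles, $z_k$ alternates between $1/4$ and $-1/4$ forever, and every regret term equals $\frac13\tanh(1/8)$.

This locates an error in BN's Lemma 24, which bounds by a constant the total change in regret caused by kernel updates. Its proof discards iteration-dependent weights from a signed sum and then telescopes. In the exact run above, each kernel update after the first adds $\frac23\tanh(1/8)$ to that sum.

### 4.3 Undetected constraint violations

A smaller step size does not rescue (c) and (d).

**Theorem 2 (Failure under $(s,a)$-rectangularity).** *Let $B\ge3$ and $\nu\le1/18$. There is an $(s,a)$-rectangular instance satisfying Assumptions 1–5 on which every $\nu$-accurate run, with any $\alpha>0$, has $\Phi(\pi_k)-\Phi(\pi^*)\ge1/6$ for all $k$.*

*Proof.* In the template, let $c_1(o)=1/2$ and $c_1(s_\pm)=\mp1$. From $o$, action $-1$ always leads to $s_+$, while action $+1$ leads to $s_-$ with probability $\xi\in[0,1]$. Let $\xi_0=0$. With $y=\pi(+1|o)$,
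$$
V^1_{\pi,p_\xi}=\frac{4y\xi-1}6,\qquad
\mathbf V_{\pi,p_\xi}(\lambda)=\frac13-\frac\lambda6-\frac23(1-\lambda)y\xi.\tag{3}
$$
Taking $\xi=\lambda=0$ shows that $\Phi\ge1/3$. The policy $y=0$ attains $1/3$ and satisfies Slater's condition, so we may take it as $\pi^*$.

We claim that $\lambda_k\in[0,1/2]$ and $\hat V^1_k\in[-1/2,0]$ for all $k$. This holds at $k=0$. If it holds at $k$, then (3) and the accuracy of TMA give $y_{k+1}\xi_{k+1}\le3\nu$. Hence
$$\hat V^1_{k+1}\in[-\tfrac16-\nu,\,-\tfrac16+3\nu]\subseteq[-\tfrac12,0],$$
and the dual update keeps $\lambda_{k+1}$ in $[0,1/2]$.

It follows that $\tilde\lambda_k\le1/2$, so $\tilde c_k(s_+)>\tilde c_k(s_-)$. Every rollout of action $-1$ enters $s_+$, and therefore $\hat q_k(-1)\ge\hat q_k(+1)$. By (1), $y_k\ge1/2$ for all $k$. Taking $\xi=1$ and $\lambda=3$ in (3) gives $\Phi(\pi_k)\ge1/2$. ∎

This instance contradicts BN's Lemma 27, which bounds the value under one kernel by a positive multiple of the value under another. At $y=1/2$, the two extreme kernels give $V^1=1/6$ and $V^1=-1/6$.

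Both counterexamples also work for $B=\infty$. Part (b) does hold if Assumption 2 is read as a bound on the iterates. Indeed $\hat V^j_k\le\lambda_{k,j}-\lambda_{k-1,j}$, so the left side of (b) is at most $B/K+\nu$.

## 5 Corrected guarantees for RCMDPs

### 5.1 Estimation of the model

BN's tabular TMA holds each kernel as an explicit table. We allow a weaker form of access, so that the sample bounds do not depend on reading that table.

Let $\mathcal P=\{p_\xi:\xi\in\prod_s\mathcal U_s\}$, where
$$p_\xi(\cdot|s,a)=W_{s,a}\xi_s.$$
The sets $\mathcal U_s\subset\mathbb R^d$ are known, compact and convex. The matrices $W_{s,a}$ may be unknown. BN's direct parametrisation is the case $\mathcal U_s=\mathcal P_s$ and $d=SA$.

A query $(s,a,\xi_s)$ returns the costs and a sampled next state. A draw from $\rho$ also counts as a query. From now on, hats denote values in the model built below.

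**Lemma 1 (Uniform value approximation).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. From $O(\epsilon^{-2}\log(2/\delta))$ queries one can build a model $(\hat\rho,\hat W)$ of the same form such that, with probability at least $1-\delta$,*
$$
|\hat V^j_{\pi,\xi}-V^j_{\pi,p_\xi}|\le\epsilon\qquad\text{for all }\pi,\ \xi\text{ and }0\le j\le m.\tag{4}
$$

*Proof.* For each $s$, choose a basis $(b_{s,i})_i$ of $\operatorname{span}\mathcal U_s$ from within $\mathcal U_s$ that maximises the absolute determinant. By Cramer's rule, every point of $\mathcal U_s$ has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Put $\beta=\epsilon/(3dSH^2)$. Sample $\rho$ and each triple $(s,a,b_{s,i})$ exactly
$$\Big\lceil\frac1{2\beta^2}\log\frac{2S(SAd+1)}\delta\Big\rceil$$
times. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical frequency is within $\beta$ of its mean.

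Let $\hat\rho$ be the empirical starting distribution. Choose any matrices $\hat W_{s,a}$ that map $\mathcal U_s$ into $\Delta(\mathcal S)$ and match the frequencies at each $b_{s,i}$ to within $\beta$. This convex feasibility problem has the true matrices as a solution. Then
$$\|\hat\rho-\rho\|_1\le S\beta,\qquad\|(\hat W_{s,a}-W_{s,a})\xi_s\|_1\le2dS\beta.$$

Fix $\pi,\xi,j$, and let $v,\hat v$ be the state-value vectors in the two models. Subtracting their Bellman equations gives
$$\|v-\hat v\|_\infty\le2dS\beta H+\gamma\|v-\hat v\|_\infty.$$
The error in (4) is therefore at most $2dS\beta H^2+S\beta H\le\epsilon$. ∎

No further samples are used.

### 5.2 Saddle points by mirror descent

In Theorem 1 the kernel is a best response to the policy, but the policy is far from a best response to the kernel. The next routine secures both properties by averaging.

**Algorithm 1: $\mathrm{Saddle}(\lambda)$.** Put $c=(c_0+\sum_j\lambda_jc_j)/F_\lambda$ and $v_0=0$, and let
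$$\tau=\frac{\epsilon}{5H^2},\qquad\eta=\frac\tau{H^2},\qquad N=\Big\lceil\frac{2H^2\log A}{\tau^2}\Big\rceil,\qquad n=\lceil H\log(1/\tau)\rceil.$$
For $i=0,\dots,n$ and each state $s$:

1. Define $q(a,u)=c(s,a)+\gamma\langle\hat W_{s,a}u,v_i\rangle$. For $x\in\Delta(\mathcal A)$, write $q(x,u)=\sum_ax(a)q(a,u)$.
2. Starting from the uniform $x^1$, for $t=1,\dots,N$ take
$$u^t\in\arg\max_{u\in\mathcal U_s}q(x^t,u),\qquad x^{t+1}(a)\propto x^t(a)e^{-\eta q(a,u^t)}.$$
3. Set $\pi(\cdot|s)=\frac1N\sum_tx^t$, $\ \xi_s=\frac1N\sum_tu^t$, and $v_{i+1}(s)=\frac1N\sum_tq(x^t,u^t)$.

Return the pair $(\pi,\xi)$ from the last sweep.

**Lemma 2 (Approximate saddle point).** *The output of Algorithm 1 satisfies*
$$
\hat{\mathbf V}_{\pi,\xi'}(\lambda)\le\hat{\mathbf V}_{\pi',\xi}(\lambda)+F_\lambda\epsilon\qquad\text{for all }\pi',\xi'.\tag{5}
$$

*Proof.* Since $|c|\le1$, induction gives $|q|\le H$ in every sweep. The function $q$ is affine in each argument, so for all $x$ and $u$,
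$$
q(\pi(\cdot|s),u)\le v_{i+1}(s)\le q(x,\xi_s)+\tau.\tag{6}
$$
The first inequality holds because each $u^t$ is a best response. The second is the exponential weights bound (Lemma 3 in Appendix A).

Define
$$(\mathcal Tv)(s)=\min_x\max_u\sum_ax(a)\big(c(s,a)+\gamma\langle\hat W_{s,a}u,v\rangle\big).$$
This is a $\gamma$-contraction in the supremum norm, and (6) gives $0\le v_{i+1}-\mathcal Tv_i\le\tau$. Hence $\|v_{i+1}-v_i\|_\infty\le\gamma\|v_i-v_{i-1}\|_\infty+\tau$. As $\|v_1-v_0\|_\infty\le1$,
$$\|v_{n+1}-v_n\|_\infty\le\gamma^n+H\tau\le2H\tau.$$

Let $\mathcal T_{\pi,\xi}$ be the Bellman evaluation operator for cost $c$ in the estimated model. For the last sweep, (6) now gives
$$\mathcal T_{\pi,\xi'}v_n\le v_n+2H\tau,\qquad\mathcal T_{\pi',\xi}v_n\ge v_n-3H\tau.$$
These operators are monotone and multiply additive constants by $\gamma$. Iterating them shows that the state values of $(\pi,\xi')$ are at most $v_n+2H^2\tau$, and those of $(\pi',\xi)$ are at least $v_n-3H^2\tau$. Subtract, average over $\hat\rho$, and multiply by $F_\lambda$. ∎

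### 5.3 Analysis of the dual updates

**Algorithm 2.** Build the model of Lemma 1, and put $\lambda_1=0$ and $K=\lceil\epsilon^{-2}\rceil$. For $k=1,\dots,K$, set
$$
(\pi_k,\xi_k)=\mathrm{Saddle}(\lambda_k),\qquad g_k=(\hat V^j_{\pi_k,\xi_k})_{j\in[m]},\qquad\lambda_{k+1}=[\lambda_k+\epsilon g_k]_+.
$$

Write $p_k=p_{\xi_k}$. The algorithm makes $\tilde O(SH^7\epsilon^{-4})$ linear maximisations over the sets $\mathcal U_s$, and it does not need to know $\zeta$.

**Theorem 3 (Sample complexity of Algorithm 2).** *Let Assumptions 1, 4 and 5 hold, and let $0<\epsilon\le\min\{1,\zeta/4\}$. Put*
$$\Lambda=\frac{8H+mH^2}\zeta+\sqrt mH,\qquad F=1+\sqrt m\Lambda.$$
*Algorithm 2 uses $O(\epsilon^{-2}\log(2/\delta))$ queries. With probability at least $1-\delta$, the following hold for every robustly feasible policy $\pi^*$.*

***(a) Average regret:***
$$\frac1K\sum_{k=1}^K(V_{\pi_k,p_k}-V_{\pi^*,p_k})\le\Big(2F+1+\frac{mH^2}2\Big)\epsilon.$$

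***(b) Average constraint-cost:***
$$\max_{j\in[m]}\frac1K\sum_{k=1}^KV^j_{\pi_k,p_k}\le(\Lambda+1)\epsilon.$$

***(c′) Robust Lagrangian at the current multiplier:*** *each $p_k$ maximises $\mathbf V_{\pi_k,p}(\lambda_k)$ to within $3F\epsilon$, and*
$$\max_{p\in\mathcal P}\mathbf V_{\pi_k,p}(\lambda_k)\le\Phi(\pi^*)+3F\epsilon.$$

*Proof.* Work on the event (4). Taking $\xi'=\xi_k$ in (5) gives, for every policy $\pi$,
$$
\hat V_{\pi_k,\xi_k}+\langle\lambda_k,g_k\rangle\le\mathbf V_{\pi,p_k}(\lambda_k)+2F_{\lambda_k}\epsilon.\tag{7}
$$
Since $\|g_k\|_2\le\sqrt mH$, the dual update gives
$$
\|\lambda_{k+1}\|_2^2-\|\lambda_k\|_2^2\le2\epsilon\langle\lambda_k,g_k\rangle+\epsilon^2mH^2.\tag{8}
$$

**Bounded multipliers.** Apply (7) to the Slater policy:
$$\langle\lambda_k,g_k\rangle\le2H+2\epsilon-(\zeta-2\epsilon)\|\lambda_k\|_1\le4H-\tfrac\zeta2\|\lambda_k\|_2.$$
By (8), the norm cannot increase while it is at least $(8H+mH^2)/\zeta$. One step adds at most $\sqrt mH$. Hence $\|\lambda_k\|_2\le\Lambda$ and $F_{\lambda_k}\le F$ for all $k\le K+1$.

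**(a)** Summing (8) from $\lambda_1=0$ gives $-\frac1K\sum_k\langle\lambda_k,g_k\rangle\le\epsilon mH^2/2$. Robust feasibility gives $\mathbf V_{\pi^*,p_k}(\lambda_k)\le V_{\pi^*,p_k}$. So (7) and (4) yield
$$V_{\pi_k,p_k}-V_{\pi^*,p_k}\le-\langle\lambda_k,g_k\rangle+(2F+1)\epsilon.$$
Average over $k$.

**(b)** The update gives $\epsilon\sum_kg_{k,j}\le\lambda_{K+1,j}\le\Lambda$. Divide by $\epsilon K\ge1/\epsilon$ and apply (4).

**(c′)** By (4) and (5), $\max_p\mathbf V_{\pi_k,p}(\lambda_k)\le\mathbf V_{\pi,p_k}(\lambda_k)+3F\epsilon$ for every $\pi$. Taking $\pi=\pi_k$ gives the first assertion. Taking $\pi=\pi^*$ gives the second, since $\mathbf V_{\pi^*,p_k}(\lambda_k)\le V_{\pi^*,p_k}\le\Phi(\pi^*)$. ∎

Both sides of (7) use the same kernel parameter, so the proof never has to compare consecutive kernels.

### 5.4 Global optimality for the robust objective

Part (c′) is weaker than BN's (c) and (d), because $\Phi$ maximises over the multiplier and the kernel jointly. To control $\Phi$ we use a global policy step. We make no claim of computational efficiency, and the hardness result of Kitamura et al. (2026) suggests that none should be expected.

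Let $\hat\Phi$ be the robust objective in the model of Lemma 1, and put $F_B=1+mB$. Define
$$
\Pi_1=\{\pi:\hat\Phi(\pi)\le\min\hat\Phi+2F_B\epsilon\},\qquad
\Pi_2=\{\pi\in\Pi_1:\hat V^j_{\pi,\xi}\le\epsilon\text{ for all }j\in[m]\text{ and all }\xi\}.
$$
If $\Pi_2$ is empty, replace it by $\Pi_1$. Both sets are compact by continuity of the values.

**Theorem 4 (All four conclusions).** *Let Assumptions 1, 2 and 5 hold. For any $K$ and any kernels $p_k=p_{\xi_k}$, possibly chosen adversarially from the past, let*
$$\pi_k\in\arg\min_{\pi\in\Pi_2}\hat V_{\pi,\xi_k}.$$
*This uses $O(\epsilon^{-2}\log(2/\delta))$ queries. With probability at least $1-\delta$, for every $k$ and every minimiser $\pi^*$ of $\Phi$,*
$$\textbf{(c), (d)}\qquad\Phi(\pi_k)-\Phi(\pi^*)\le4F_B\epsilon.$$
*If $\pi^*$ is robustly feasible, as in BN's proof, then also*
$$\textbf{(a)}\quad V_{\pi_k,p_k}-V_{\pi^*,p_k}\le2\epsilon,\qquad\qquad\textbf{(b)}\quad\max_{j\in[m]}\max_{p\in\mathcal P}V^j_{\pi_k,p}\le2\epsilon.$$

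*Proof.* On the event (4), $|\hat\Phi-\Phi|\le F_B\epsilon$ everywhere, so the two minima also differ by at most $F_B\epsilon$. Hence $\pi^*\in\Pi_1$, and every $\pi\in\Pi_1$ has $\Phi(\pi)\le\Phi(\pi^*)+4F_B\epsilon$. This proves (c) and (d).

If $\pi^*$ is robustly feasible, then (4) places it in $\Pi_2$ as first defined. Part (b) follows from $\pi_k\in\Pi_2$ and (4). For (a),
$$V_{\pi_k,p_k}\le\hat V_{\pi_k,\xi_k}+\epsilon\le\hat V_{\pi^*,\xi_k}+\epsilon\le V_{\pi^*,p_k}+2\epsilon.\qquad∎$$

Here $\pi_k$ is chosen after $p_k$, whereas BN choose $p_k$ after $\pi_k$. Only part (a) depends on this order.

## 6 Conclusion

Robust Sample-based PMD-PD does not satisfy its stated sample complexity theorem. Its policy can cycle, and its adversary can permanently miss a violated constraint. Solving for a saddle point before each dual step restores the regret and constraint-cost bounds with a short proof and $\tilde O(\epsilon^{-2})$ samples. A global policy step restores all four conclusions with the same budget. These results concern BN's Theorem 2 and do not bear on their experiments.

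## Appendix A: Supporting lemmas

We use two results of Hoeffding (1963).

- The mean of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $\beta$ with probability at most $2e^{-2n\beta^2}$.
- If $|X|\le H$, then $\log\mathbb Ee^{-\eta X}\le-\eta\,\mathbb EX+\eta^2H^2/2$.

**Lemma 3 (Exponential weights; standard).** *Let $\eta>0$ and $\ell^1,\dots,\ell^N\in[-H,H]^{\mathcal A}$. Let $x^1$ be uniform and $x^{t+1}(a)\propto x^t(a)e^{-\eta\ell^t(a)}$. For every $x\in\Delta(\mathcal A)$,*
$$\frac1N\sum_{t=1}^N\langle x^t-x,\ell^t\rangle\le\frac{\log A}{\eta N}+\frac{\eta H^2}2.$$

*Proof.* The normalising constants telescope, so
$$
\sum_t\log\sum_ax^t(a)e^{-\eta\ell^t(a)}=\log\Big(\frac1A\sum_ae^{-\eta\sum_t\ell^t(a)}\Big)\ge-\log A-\eta\sum_t\langle x,\ell^t\rangle.
$$
By the second result above, the left side is at most $-\eta\sum_t\langle x^t,\ell^t\rangle+N\eta^2H^2/2$. Rearranging proves the lemma. ∎

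With the parameters of Algorithm 1, this bound is at most $\tau$, as used in (6).
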